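# A SQUARE-ROOT BARRIER FOR THE APPROXIMATION OF EIGENFUNCTIONS BY SPARSE QUADRATURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of nodes that a quadrature needs in order to reproduce the main eigenfunctions of a positive-semidefinite integral operator is investigated. The nodes and the positive weights are arbitrary. Each of the first $k$ eigenfunctions is required to lie within $L^2$-distance $\varepsilon$ of an eigenfunction of the approximate operator, where $\varepsilon$ is at most a small absolute constant. The corresponding $k$ approximate eigenvalues must be positive and distinct, but need not be accurate. For every positive, strictly decreasing and summable sequence $(\lambda_j)$, an operator with this spectrum is constructed for which at least $c\sum_{i\le j\le k}\lambda_j/\lambda_i$ nodes are needed, for every $k$. For $\lambda_j=j^{-s}$, with $s>1$ and $\varepsilon$ fixed, a matching upper bound is obtained: the worst-case number of nodes is of order $k^2$. For operators of rank $k$ whose relative spectral gaps are at least $\gamma\le1/2$, the worst-case number of nodes is shown to be $\min\{k^2,\ k/(\gamma\varepsilon)+k/\varepsilon^2\}$, up to absolute constants.

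**Key words.** sparse quadrature, spectral approximation, RKHS, lower bounds, spectral sparsification, expander graphs.

**AMS subject classifications.** 47G10, 41A55, 65F15

## 1. Introduction.

This work concerns the approximation of an integral operator $T_\mu$, defined by a positive-semidefinite kernel and a measure $\mu$, by the operator $T_\nu$ obtained when $\mu$ is replaced by a measure $\nu$ with few support points. We study how many points are needed, in the worst case, for the eigenfunctions of $T_\nu$ to approximate the first $k$ eigenfunctions of $T_\mu$.

**1.1. Motivations.** Gauthier and Suykens [9] design sparse measures $\nu$ by minimising a penalised squared-kernel discrepancy. They compare designs by counting the accurate eigendirections obtained for a given support size, and they ask for a better understanding of the relation between sparsity and spectral accuracy. A distinctive feature of their method is that only the eigendirections of $T_\nu$ are retained, the eigenvalues being estimated afterwards. Any limit on what better penalisations could achieve must therefore cover measures $\nu$ for which the spectrum of $T_\nu$ is badly distorted.

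Classical tools give two upper bounds. If $T_\mu$ has rank $k$, then $T_\nu=T_\mu$ can be achieved with $k(k+1)/2$ nodes, by the Carathéodory–Richter theorem [17]. Spectral sparsification [3] achieves a relative error $\eta$ with $O(k/\eta^2)$ nodes, and the rank can be replaced by an effective dimension [7]; see [18] for independent sampling. To get eigenfunctions of accuracy $\varepsilon$ when the relative gaps are $\gamma$, perturbation bounds of Davis–Kahan type [8] require $\eta$ of order $\gamma\varepsilon$. This route leads to $k/(\gamma\varepsilon)^2$ nodes, that is, to order $k^3$ for a polynomially decaying spectrum.

The lower bounds of which we are aware concern other requirements: approximating a whole quadratic form [19], approximating or integrating functions [2, 20], or obtaining small residuals from sampled columns [4]. The closest problem is that of [1], where the first $k$ eigenpairs of a graph Laplacian are preserved exactly. Exact preservation imposes linear equations on the weights. No such equations are available when a constant error is tolerated and the eigenvalues are free.

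**1.2. Contribution and organisation of the paper.** We show that, in the worst case, reaching a small constant accuracy can cost as many nodes as exactness, up to a constant factor.

Our main result, Theorem 4.1, provides a hard operator for every simple summable spectrum. For $\lambda_j=j^{-s}$, with $s>1$, no quadrature with $n$ nodes approximates all the first $k$ eigenfunctions of this operator to a fixed small accuracy, unless $k=O(\sqrt n)$. The bound holds for all nodes and weights, and hence for every penalisation and merging strategy of [9].

Conversely, Theorem 3.1 shows that, under a relative-gap condition, the dependence on $1/\gamma$ can be made linear instead of quadratic. For $\lambda_j=j^{-s}$, this reduces $k^3$ to the optimal order $k^2$. For operators of rank $k$, Theorem 5.1 gives matching worst-case bounds in all three parameters $k$, $\gamma$ and $\varepsilon$.

Section 2 sets out the framework, and Section 3 contains the upper bound. The two lower-bound constructions are described in Sections 4 and 5, and Section 6 discusses their scope. A sparsification lemma is stated in Appendix A. All the proofs are gathered in Appendix B.

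## 2. Notations and background.

The letters $c$ and $C$ denote positive absolute constants which may change from line to line. Unless otherwise stated, the constants implied by $O(\cdot)$ are absolute. We fix an absolute constant $\varepsilon_0\in(0,1/2]$, small enough for the finitely many requirements of Appendix B.

**2.1. Resolving quadratures.** Let $K$ be a real, symmetric and positive-semidefinite kernel on a measurable space $\mathcal X$, with separable reproducing kernel Hilbert space $\mathcal H$. We assume that $K$ and its diagonal are measurable. For a measure $\mu$ with $\tau_\mu=\int K(x,x)\,d\mu(x)<\infty$, we set
$$T_\mu[f](x)=\int K(x,t)f(t)\,d\mu(t).$$
For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. For vectors and operators, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T_\mu$, followed by zeros if the rank is finite. The associated eigenfunctions $\varphi_j\in\mathcal H$ are taken orthonormal in $L^2(\mu)$. The functions $\sqrt{\lambda_j}\varphi_j$ form an orthonormal basis of a subspace $\mathcal H_\mu$ of $\mathcal H$, and $\tau_\mu=\sum_j\lambda_j$; see [9, Section 2]. Consequently, the set
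$$\mathcal X_\mu=\Big\{x \,\Big|\, K(x,x)=\sum_j\lambda_j\varphi_j(x)^2\Big\}=\{x\mid K(x,\cdot)\in\mathcal H_\mu\}$$
has a $\mu$-null complement.

A *quadrature with $n$ nodes* is a measure $\nu=\sum_{i=1}^nw_i\delta_{x_i}$, with distinct $x_i\in\mathcal X$ and $w_i>0$.

**Definition 2.1.** *Assume that $\lambda_1>\cdots>\lambda_k>\lambda_{k+1}$. A quadrature $\nu$ is $(k,\varepsilon)$-resolving if $T_\nu$ has eigenfunctions $\psi_1,\dots,\psi_k\in\mathcal H$, associated with distinct positive eigenvalues $\vartheta_1,\dots,\vartheta_k$, such that*
$$\|\psi_l-\varphi_l\|\le\varepsilon\quad\text{for all } l\le k.$$
*We denote by $n_\mu(k,\varepsilon)$ the smallest number of nodes of such a quadrature.*

This is the norm used in [9, Table 10.1]. No order is imposed on the $\vartheta_l$. They are required to be distinct because a repeated eigenvalue does not determine individual eigendirections. The $\psi_l$ are then orthogonal in both $\mathcal H$ and $L^2(\nu)$. The definition is unaffected when $\nu$ or $K$ is multiplied by a positive constant.

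**2.2. Finite models.** A *finite model* of rank $p$ consists of a finite set, a measure $\mu$ with full support, functions $\varphi_1,\dots,\varphi_p$ orthonormal in $L^2(\mu)$, and distinct numbers $\lambda_1,\dots,\lambda_p>0$. Its kernel is $K(x,t)=\sum_l\lambda_l\varphi_l(x)\varphi_l(t)$, so that $\mathcal H$ is the span of the $\varphi_l$. For a quadrature $\nu$, we have on $\mathcal H$
$$T_\nu=T_\mu G,\quad\text{where } G:\mathcal H\to\mathcal H \text{ is defined by }\langle Gf,g\rangle=\int fg\,d\nu. \tag{2.1}$$

An *isolated point* is a model on a one-point set. The *direct sum* of finitely or countably many models is defined on the disjoint union of their sets, with $K(x,t)=0$ for points in different summands. We always assume that the resulting eigenvalues are distinct and summable.

**Lemma 2.1.** *Let $\varepsilon<1$, and let $\nu$ be $(k,\varepsilon)$-resolving for a direct sum. If all the eigenvalues of a summand of rank $p$ are among the $k$ largest, then the restriction of $\nu$ to this summand is $(p,\varepsilon)$-resolving.*

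All our examples contain the following *Walsh system* of size $m\ge7$. Let $r\ge2$ satisfy $2^{r+1}-1\le m<2^{r+2}-1$, and endow $\mathcal W=\{-1,1\}^{2r}$ with the uniform probability measure. Choose $m$ distinct multilinear monomials $f_1=1,f_2,\dots,f_m$, including all those that involve only the first $r$ coordinates or only the last $r$ coordinates. This is possible since $m\le4^r$. The $f_v$ are orthonormal and satisfy $f_v^2=1$.

**Lemma 2.2.** *Let $\nu$ be a quadrature with $n\ge1$ nodes in $\mathcal W$, and let $\mathbf G_{\mathcal W}$ be the Gram matrix of $f_1,\dots,f_m$ in $L^2(\nu)$. Then*
$$n\ge\frac{m^2}{16\big(1+\|\mathbf G_{\mathcal W}/\nu(\mathcal W)-\mathrm{Id}\|_F^2\big)}. \tag{2.2}$$
*If $\mathbf G_{\mathcal W}$ is invertible, then $\Delta=m\log\nu(\mathcal W)-\log\det\mathbf G_{\mathcal W}$ is non-negative, and*
$$n\ge\frac{m^2}{16(1+\sqrt\Delta)^4}. \tag{2.3}$$

## 3. An upper bound.

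For $\lambda_k>0$, we introduce the effective dimension $d_k=\sum_j\min\{1,\lambda_j/\lambda_k\}$. It equals $k$ when $T_\mu$ has rank $k$.

**Theorem 3.1.** *Let $\gamma,\varepsilon\in(0,1/2]$ and $\lambda_k>0$. Assume that $\lambda_{j+1}\le(1-\gamma)\lambda_j$ for all $j$ such that $\lambda_j\ge\lambda_k/2$. Then*
$$n_\mu(k,\varepsilon)\le C\,d_k\Big(\frac1{\gamma\varepsilon}+\frac1{\varepsilon^2}\Big).$$
*A quadrature satisfying this bound can be chosen so that, for all $l\le k$, the eigenvalue $\vartheta_l$ is simple, is the $l$-th largest of $T_\nu$, and satisfies $|\vartheta_l-\lambda_l|\le\gamma\varepsilon\lambda_l$.*

The quadrature is a spectral sparsifier of accuracy $\eta$ which also integrates $\varphi_i\varphi_j$ exactly whenever $\lambda_i$ and $\lambda_j$ are comparable leading eigenvalues. Neighbouring eigenfunctions then interact only at second order, as in quadratic residual bounds [12]. The gap therefore has to be compared with $\eta^2$ rather than with $\eta$.

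## 4. Operators with a prescribed spectrum.

To apply (2.3), we need to control the determinant of a Gram matrix, although Definition 2.1 only constrains eigenfunctions. We build a model in which accurate eigenfunctions force the eigenvalues to be very accurate, up to a common factor.

**4.1. Eigenvalues within a factor of two.** Consider $p\ge98$ distinct eigenvalues in $[1,2]$, and set $m=\lfloor p/14\rfloor$. Form $2m$ disjoint groups of seven consecutive eigenvalues. The diameters of these groups sum to at most 1, so at least $m$ groups have diameter at most $1/m$. Let $I_1,\dots,I_m$ be the index sets of $m$ such groups. All the other eigenvalues are assigned to isolated points.

There is an absolute constant $h>0$ such that, for every $m\ge7$, some simple 4-regular graph on $\{1,\dots,m\}$ has the following property:
$$\text{every set } S \text{ of at most } m/2 \text{ vertices is joined to its complement by at least } h|S| \text{ edges.} \tag{4.1}$$
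For large $m$ this follows from [6]; for the remaining values, any connected 4-regular graph will do. We orient such a graph along an Euler circuit, so that each vertex has two incoming and two outgoing edges.

The underlying set consists of the Walsh cube $\mathcal W$ and, for each edge $e$, a set $\mathcal R_e$ of three points of unit mass. Functions on one of these sets are extended by zero. Let $Z_e$ be the plane of zero-sum functions on $\mathcal R_e$. For each vertex $v$, define
$$V_v=\mathbb Rf_v\ \oplus\bigoplus_{e\text{ leaving }v}Z_e\ \oplus\bigoplus_{e\text{ entering }v}\mathbb R\,\mathbf 1_{\mathcal R_e}.$$
These spaces are mutually orthogonal and have dimension seven. As eigenfunctions $\{\varphi_l\}_{l\in I_v}$, we choose an orthonormal basis of $V_v$ such that $\langle\varphi_l,f_v\rangle=1/\sqrt7$ for all $l\in I_v$.

**Proposition 4.1.** *For any positive numbers $\lambda_1>\cdots>\lambda_p\ge\lambda_1/2$, there is a finite model with these eigenvalues, defined on $O(p^2)$ points and with $K(x,x)>0$ everywhere, such that $n_\mu(p,\varepsilon_0)\ge cp^2$.*

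A fixed fraction of all the points must thus be kept. The mechanism is as follows. The seven eigenfunctions of a group agree on $\mathcal W$, which forces their approximate eigenvalues to be nearly equal. This in turn equalises the three weights on each outgoing set $\mathcal R_e$, and transmits the scale of one group to the next. The expansion property (4.1) prevents the errors from accumulating.

**4.2. General spectra.** Direct sums of these models give one operator that is hard for all values of $k$.

**Theorem 4.1.** *Let $\lambda_1>\lambda_2>\cdots$ be a finite or infinite summable sequence of positive numbers. There exist an at most countable set, a probability measure $\mu$ and a kernel with constant diagonal such that the positive eigenvalues of $T_\mu$ are the $\lambda_j$ and, for every index $k$ of the sequence,*
$$n_\mu(k,\varepsilon_0)\ge c\sum_{1\le i\le j\le k}\frac{\lambda_j}{\lambda_i}.$$

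**Corollary 4.1.** *Fix $\varepsilon\in(0,\varepsilon_0]$. The supremum of $n_\mu(k,\varepsilon)$ over all kernels and measures with spectrum $(\lambda_j)$ is of order*

- *(a) $k^2$, if $\lambda_j=j^{-s}$ with $s>1$;*
- *(b) $k^{2-\beta}$, if $\lambda_j=\exp(-j^\beta)$ with $0<\beta\le1$.*

*The implied constants depend only on $\varepsilon$ and on $s$ or $\beta$.*

**Remark 4.1** (Nodes and weights). In the example of Theorem 4.1, the summands carrying $\varphi_1,\dots,\varphi_k$ have total rank at most $2k$. Hence there are at most $2k$ nodes whose sections $K(x_i,\cdot)$ span these summands, and a Rayleigh–Ritz extraction from this span (see, e.g., [13]) recovers $\varphi_1,\dots,\varphi_k$ exactly. The barrier comes from using the eigenfunctions of $T_\nu$ themselves. ◁

**Remark 4.2** (Accuracy diagnostics). Consider the model of Proposition 4.1, with eigenvalues in $[1,2]$, and let $\eta\le1/2$. Lemma A.1 gives a quadrature with $O(p/\eta^2)$ nodes such that $\|G-\mathrm{Id}\|\le\eta$. By (2.1), its $L^2(\nu)$-orthogonal eigenfunctions $\widehat\varphi_l$, normalised in $L^2(\mu)$, satisfy
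$$|\langle\widehat\varphi_l,\widehat\varphi_{l'}\rangle|\le\eta\ \ (l\ne l')\quad\text{and}\quad\|T_\mu\widehat\varphi_l-\vartheta_l\widehat\varphi_l\|\le2\eta.$$
The smallest and the largest of the geometric approximate eigenvalues of [9, Section 3.1] are $\vartheta_l/\langle G\widehat\varphi_l,\widehat\varphi_l\rangle$ and $\|T_\mu\widehat\varphi_l\|$, so their ratio is $1+O(\eta)$. Both diagnostics of [9] are thus satisfied to within $O(\eta)$. Yet the quadrature is not $(p,\varepsilon_0)$-resolving once $p\ge C/\eta^2$. ◁

## 5. Dependence on the gap and on the accuracy.

We now show that both terms in Theorem 3.1 are needed. We call an operator *$\gamma$-separated* if $\lambda_{j+1}\le(1-\gamma)\lambda_j$ for all $j$. The term in $1/\varepsilon^2$ comes from the Walsh system alone.

**Proposition 5.1.** *If $7\le m\le1/(16\varepsilon^2)$, then every finite model on $\mathcal W$ with eigenfunctions $f_1,\dots,f_m$ satisfies $n_\mu(m,\varepsilon)\ge m^2/65$.*

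For the term in $1/(\gamma\varepsilon)$, we replace the expander by a tree. Let $q\ge3$ and $m=(3^q+1)/2$. The underlying set is the disjoint union of $\mathcal W$ and $\mathcal B=\{1,2,3\}^q$, each with its uniform probability measure. A *cell* of depth $j$ is a subset of $\mathcal B$ obtained by fixing the first $j$ coordinates. If $j<q$, it splits into three *children*. We list the cells of depth less than $q$ as $\mathcal B_2=\mathcal B,\mathcal B_3,\dots,\mathcal B_m$, by non-decreasing depth.

Set $Z_1=\mathbb R\mathbf 1_{\mathcal B}$. For $v\ge2$, let $Z_v$ be the plane of zero-mean functions supported by $\mathcal B_v$ and constant on each of its children. The spaces $V_v=\mathbb Rf_v\oplus Z_v$ are mutually orthogonal. In each of them, choose an orthonormal basis $\{\varphi_l\}_{l\in I_v}$ with $\langle\varphi_l,f_v\rangle=|I_v|^{-1/2}$. For $l\in I_v$, we set $\lambda_l=\rho^v\sigma_l$, where the $\sigma_l$ are the first $|I_v|$ terms of $1,\ 1-\gamma,\ (1-\gamma)^2$. For $\gamma\le1/2$ and $0<\rho\le1/8$, this *tree model* is $\gamma$-separated and has rank $3m-1$.

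**Proposition 5.2.** *Let $\gamma\in(0,1/2]$, $\varepsilon\in(0,\varepsilon_0]$ and $m\le1/(\gamma\varepsilon)$. For all sufficiently small $\rho$, the tree model satisfies $n_\mu(3m-1,\varepsilon)\ge cm^2$.*

**Theorem 5.1.** *Let $k\ge1$, $\gamma\in(0,1/2]$ and $\varepsilon\in(0,\varepsilon_0]$. Denote by $n^*(k,\gamma,\varepsilon)$ the supremum of $n_\mu(k,\varepsilon)$ over all $\gamma$-separated operators $T_\mu$ of rank $k$. Then*
$$c\min\Big\{k^2,\ \frac k{\gamma\varepsilon}+\frac k{\varepsilon^2}\Big\}\le n^*(k,\gamma,\varepsilon)\le C\min\Big\{k^2,\ \frac k{\gamma\varepsilon}+\frac k{\varepsilon^2}\Big\}.$$

## 6. Conclusion.

For the spectrum $j^{-s}$ and a fixed small accuracy, the number of consecutive leading eigenfunctions that $n$ optimally chosen nodes and weights can be guaranteed to resolve is of order $\sqrt n$. For operators of rank $k$, the worst-case cost grows linearly with the inverse relative gap, until it reaches the order of the cost of an exact quadrature.

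The hard kernels are built for the purpose, and nothing is claimed for a specific kernel such as the Gaussian one. The upper bound is an existence result, whose proof uses the eigenfunctions of $T_\mu$. Finally, our lower bounds require all the first $k$ eigenfunctions to be resolved. The optimal number of nodes when a fixed fraction of them may be missed remains to be determined.

## Appendix A. Sparsification with exact moments.

We use Richter's theorem [17] in the following form; see [14] for its history and for recent developments. Given $M$ real integrable functions on a measure space, there is a quadrature with at most $M$ nodes that integrates all of them exactly.

For a measurable map $a:\mathcal X\to\ell^2$ and a measure $\nu$, we write $\mathbf B_\nu=\int a(x)a(x)^T\,d\nu(x)$.

**Lemma A.1.** *Assume that $\|\mathbf B_\mu\|\le1$ and that $d=\int\|a\|^2d\mu\in[1,\infty)$. Let $g_1,\dots,g_M$ be $\mu$-integrable, and let $\eta\in(0,1]$. There is a quadrature $\nu$ with at most $C(M+d/\eta^2)$ nodes that integrates every $g_i$ exactly and satisfies $\|\mathbf B_\nu-\mathbf B_\mu\|\le\eta$.*

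With the ambient dimension in place of $d$, this follows from the partial-colouring method of Reis and Rothvoss [16], to which linear constraints were added in [10, 11]. We include a proof of the trace-class version. It uses the second-order argument of [15, 11] and the barrier of [3], weighted as in [7].

## Appendix B. Proofs.

*Proof of Lemma 2.1.* The operator $T_\nu$ acts separately on each summand. If $\varphi_l$ belongs to the summand considered, then the restriction of $\psi_l$ to this summand is within distance $\varepsilon<1$ of $\varphi_l$. It is therefore non-zero, and is an eigenfunction with the same eigenvalue $\vartheta_l$. □

*Proof of Lemma 2.2.* By homogeneity, assume that $\nu(\mathcal W)=1$. Every non-constant multilinear monomial $\chi$ is a product $f_uf_v$ with $u\ne v$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$1+\|\mathbf G_{\mathcal W}-\mathrm{Id}\|_F^2\ge\sum_\chi\Big(\int\chi\,d\nu\Big)^2=4^r\sum_x\nu(\{x\})^2\ge\frac{4^r}n,$$
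where the first sum runs over all multilinear monomials. Since $2^r>m/4$, this gives (2.2).

Let $g_1,\dots,g_m>0$ be the eigenvalues of $\mathbf G_{\mathcal W}$. Their sum is $m$, because $f_v^2=1$. From $\log g\le2(\sqrt g-1)$, we obtain
$$\Delta=\sum_v(g_v-1-\log g_v)\ge\sum_v(\sqrt{g_v}-1)^2.$$
In particular $\sqrt{g_v}+1\le2+\sqrt\Delta$. Thus $1+\sum_v(g_v-1)^2\le1+\Delta(2+\sqrt\Delta)^2\le(1+\sqrt\Delta)^4$, and (2.3) follows. □

*Proof of Theorem 3.1.* Set
$$\zeta_j=\max\{\lambda_j,\lambda_k\},\qquad a(x)=\big(\sqrt{\lambda_j/\zeta_j}\,\varphi_j(x)\big)_j,\qquad\eta^2=\min\{\gamma\varepsilon,\varepsilon^2\}/256,$$
where $j$ indexes the positive eigenvalues. Then $\mathbf B_\mu=\mathrm{diag}(\lambda_j/\zeta_j)$ has norm 1 and trace $d_k$.

Consider the products $\varphi_i\varphi_j$ with $i\le j$ and $\lambda_j\ge\max\{\lambda_k/2,\lambda_i/4\}$. There are at most $2d_k$ choices for $i$ and, for each of them, at most $1+(\log4)/\gamma\le2/\gamma$ choices for $j$. We apply Lemma A.1 on $\mathcal X_\mu$, with these products as the $g_i$. The resulting quadrature $\nu$ has the announced number of nodes.

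Let $\mathbf E=\mathbf B_\nu-\mathbf B_\mu$ and $\mathbf Z=\mathrm{diag}(\zeta_j)$. The operator $\mathbf Z$ is bounded and has a bounded inverse. For $t\in[0,1]$, the operator $T^{(t)}=(1-t)T_\mu+tT_\nu$ vanishes on $\mathcal H_\mu^\perp$. In the basis $\{\sqrt{\lambda_j}\varphi_j\}$ of $\mathcal H_\mu$, its matrix is $\mathrm{diag}(\lambda_j)+t\mathbf Z^{1/2}\mathbf E\mathbf Z^{1/2}$.

Fix $l\le k$. Suppose that $T^{(t)}$ has an eigenvalue $\vartheta$ with $|\vartheta-\lambda_l|\le\gamma\lambda_l/4$, and write an associated eigenvector as $\mathbf Z^{-1/2}y$. Then
$$(\mathbf D+t\mathbf E)y=0,\quad\text{with }\mathbf D=\mathrm{diag}(D_j)\text{ and }D_j=(\lambda_j-\vartheta)/\zeta_j. \tag{B.1}$$
Let $N=\{j\mid\lambda_l/2\le\lambda_j\le2\lambda_l\}$, and let $F$ be its complement. By construction, $\mathbf E_{N,N}=0$. If $\lambda_j>2\lambda_l$ then $\zeta_j=\lambda_j$, and if $\lambda_j<\lambda_l/2$ then $\zeta_j\le\lambda_l$. In both cases, $|D_j|\ge3/8$. For $j\in N\setminus\{l\}$, we have $|\lambda_j-\lambda_l|\ge\gamma\lambda_l$ and $\zeta_j\le2\lambda_l$, so that $|D_j|\ge3\gamma/8$.

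The rows of (B.1) indexed by $F$ give $\frac38\|y_F\|\le\eta(\|y_N\|+\|y_F\|)$, and hence $\|y_F\|\le4\eta\|y_N\|$. We may thus assume that $\|y_N\|=1$. The rows indexed by $N$ then give $\|\mathbf D_{N,N}\,y_N\|\le\eta\|y_F\|\le4\eta^2$. Consequently,
$$\|y_F\|\le\frac\varepsilon4,\qquad\|y_{N\setminus\{l\}}\|\le\frac{32\eta^2}{3\gamma}\le\frac\varepsilon{24},\qquad|y_l|\ge\frac12,\qquad\Big|1-\frac\vartheta{\lambda_l}\Big|\le8\eta^2\le\frac{\gamma\varepsilon}{32}. \tag{B.2}$$
The eigenfunction $\psi=y_l^{-1}\sum_jy_j\sqrt{\lambda_j/\zeta_j}\,\varphi_j$ therefore satisfies $\|\psi-\varphi_l\|\le\varepsilon$. Moreover, $\vartheta$ is simple, since every associated eigenvector has $y_l\ne0$.

The $l$-th largest eigenvalue of $T^{(t)}$ is continuous in $t$ and equals $\lambda_l$ at $t=0$. By (B.2), it never takes the values $(1\pm\gamma/4)\lambda_l$. The above estimates thus apply to it at $t=1$. □

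*Proof of Proposition 4.1.* We rescale the eigenvalues to lie in $[1,2]$. For $p$ below an absolute constant, $p$ isolated points suffice. We therefore assume that $m$ is large, and use the model of Section 4.1. By Lemma 2.1, we may discard its isolated points, so that $\mathcal H=\bigoplus_vV_v$ has dimension $7m$. This space is the orthogonal sum of $\mathrm{span}\{f_v\}$ and of the space of all functions on $\bigcup_e\mathcal R_e$.

Let $\nu$ be $(7m,\varepsilon_0)$-resolving, and set $w_x=\nu(\{x\})$ and $\delta=1/m$. In the above decomposition,
$$G=\mathbf G_{\mathcal W}\oplus\mathrm{diag}(w_x)_{x\notin\mathcal W}. \tag{B.3}$$
For each $v$, fix an index $l(v)\in I_v$, and set $a_v=1/\lambda_{l(v)}$ and $t_v=a_v\vartheta_{l(v)}>0$. Let $L$ be the operator equal to $a_v\mathrm{Id}$ on each $V_v$. Since $\|T_\mu^{-1}-L\|\le\delta$, equation (2.1) gives
$$G\psi_l=\vartheta_l\big(L\psi_l+O(\delta)\big). \tag{B.4}$$

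*Step 1: within a group.* Let $P$ be the multiplication by $\mathbf 1_{\mathcal W}$. It is an orthogonal projection on $\mathcal H$ which commutes with $G$ and $L$, so that $PG$ and $PL$ are symmetric. For $l,l'\in I_v$, set $b=\langle PL\psi_l,\psi_{l'}\rangle$. Applying (B.4) to $l$ and then to $l'$, we obtain
$$\vartheta_l\big(b+O(\delta)\big)=\langle PG\psi_l,\psi_{l'}\rangle=\vartheta_{l'}\big(b+O(\delta)\big).$$
Since $P\varphi_l=P\varphi_{l'}=f_v/\sqrt7$, we have $b=a_v/7+O(\varepsilon_0)\ge1/20$. Hence
$$a_v\vartheta_l=t_v\big(1+O(\delta)\big)\quad\text{for all }l\in I_v. \tag{B.5}$$

For $g=\sum_{l\in I_v}c_l\varphi_l$, write $\tilde g=\sum_{l\in I_v}c_l\psi_l$, so that $\|\tilde g-g\|\le\sqrt7\varepsilon_0\|g\|$. From (B.4) and (B.5), $t_v^{-1}G\tilde g=a_v^{-1}L\tilde g+O(\delta\|g\|)$. As $L$ is symmetric and equals $a_v\mathrm{Id}$ on $V_v$, it follows that
$$\langle(t_v^{-1}G-\mathrm{Id})\tilde g,\,g'\rangle=O(\delta\|g\|\|g'\|)\quad\text{for all }g,g'\in V_v. \tag{B.6}$$

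*Step 2: along an edge.* Let $e$ go from $u$ to $v$, and write $\mathcal R_e=\{x_1,x_2,x_3\}$. Since $Z_e\subset V_u$ has dimension two, it contains a unit vector $g$ such that $\tilde g(x_1)=0$. Then $g(x_1)=O(\varepsilon_0)$. As $g$ has zero sum and unit norm, $|\tilde g(x_i)|=1/\sqrt2+O(\varepsilon_0)\ge1/2$ for $i=2,3$. We apply (B.6) at $u$, with $g'=\mathbf 1_{\{x_i\}}-\mathbf 1_{\{x_1\}}\in Z_e$. In view of (B.3), this gives
$$(w_{x_i}/t_u-1)\,\tilde g(x_i)=O(\delta)\quad\text{for } i=2,3.$$
Exchanging the roles of the three points, we conclude that
$$w_x=t_u\big(1+O(\delta)\big)\quad\text{for all }x\in\mathcal R_e. \tag{B.7}$$

Next, we apply (B.6) at $v$, with $g=g'=\mathbf 1_{\mathcal R_e}$, to get $\sum_i(w_{x_i}/t_v-1)\tilde g(x_i)=O(\delta)$. Here $\tilde g(x_i)\ge1/2$ for all $i$, so a convex combination of the $w_{x_i}/t_v$ equals $1+O(\delta)$. Together with (B.7), this yields
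$$\log t_u-\log t_v=O(\delta). \tag{B.8}$$

*Step 3: over the graph.* We rescale $\nu$ so that 0 is a median of the numbers $\log t_v$. For $\xi>0$, the sets $\{v\mid\log t_v>\xi\}$ and $\{v\mid\log t_v<-\xi\}$ have at most $m/2$ elements. We apply (4.1) to them and integrate over $\xi$. Since there are $2m$ edges, (B.8) gives
$$h\sum_v|\log t_v|\le\sum_{e=(u,v)}|\log t_u-\log t_v|=O(m\delta)=O(1).$$
Using (B.5), (B.7) and $a_v\lambda_l=1+O(\delta)$ for $l\in I_v$, we deduce that
$$\sum_l|\log(\vartheta_l/\lambda_l)|+\sum_{x\notin\mathcal W}|\log w_x|=O(1). \tag{B.9}$$
Each term of (B.9) is in particular bounded, so that we also have
$$\sum_l|\vartheta_l-\lambda_l|+\sum_{x\notin\mathcal W}|w_x-1|=O(1). \tag{B.10}$$

*Step 4: determinant and trace.* The $7m$ distinct numbers $\vartheta_l$ form the whole spectrum of $T_\nu=T_\mu G$. By (B.3) and (B.9),
$$\log\det\mathbf G_{\mathcal W}=\sum_l\log(\vartheta_l/\lambda_l)-\sum_{x\notin\mathcal W}\log w_x=O(1).$$
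On $\mathcal W$, the diagonal $K(x,x)$ equals the constant $K_0=\frac17\sum_l\lambda_l\ge m$. Elsewhere, $\sum_l\varphi_l(x)^2=1$, and so $1\le K(x,x)\le2$. Comparing the traces of $T_\nu$ and $T_\mu$, we find
$$\sum_l(\vartheta_l-\lambda_l)=K_0\big(\nu(\mathcal W)-1\big)+\sum_{x\notin\mathcal W}(w_x-1)K(x,x).$$
Thus $\nu(\mathcal W)=1+O(1/m)$, by (B.10). The restriction of $\nu$ to $\mathcal W$ therefore satisfies $\Delta=O(1)$, and by (2.3) it has at least $cm^2$ nodes. □

*Proof of Theorem 4.1.* For each integer $b\ge0$, the set $J_b=\{j\mid2^{-b-1}<\lambda_j/\lambda_1\le2^{-b}\}$ is finite. We cut it, in increasing order of the indices, into blocks of sizes $1,2,4,\dots$, the last block being possibly incomplete. We apply Proposition 4.1 to each block and form the direct sum.

Fix $k$, and let $p_b$ be the number of indices $j\le k$ in $J_b$. If $p_b>0$, these indices contain a whole block of size larger than $p_b/4$. By Lemma 2.1, $n_\mu(k,\varepsilon_0)\ge c\sum_bp_b^2$. On the other hand, by the Cauchy–Schwarz inequality,
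$$\sum_{i\le j\le k}\frac{\lambda_j}{\lambda_i}\le\sum_{t\ge0}2^{1-t}\sum_bp_bp_{b+t}\le4\sum_bp_b^2.$$

Finally, set $\omega(x)=\sqrt{K(x,x)/\tau_\mu}>0$. We replace $K(x,t)$ by $K(x,t)/(\omega(x)\omega(t))$, every measure $\nu$ (including $\mu$) by $\omega^2\nu$, and every function $f$ by $f/\omega$. This bijection preserves eigenpairs, $L^2$ distances and numbers of nodes. It makes the diagonal constant and turns $\mu$ into a probability measure. □

*Proof of Corollary 4.1.* In this proof, the constants may depend on $s$ or $\beta$. In both cases, comparison with an integral gives $d_k=O(k)$, and $\lambda_j\ge\lambda_k/2$ implies $j=O(k)$. Theorem 3.1 thus applies with $\gamma$ of order $1/k$ in case (a), and of order $k^{\beta-1}$ in case (b). This gives the upper bounds.

For the lower bounds, we use Theorem 4.1 and keep the pairs with $k/2\le i\le j\le k$, imposing also $j-i\le k^{1-\beta}$ in case (b). For these pairs, $\lambda_j/\lambda_i$ is bounded from below. Their number is of order $k^2$ in case (a) and $k^{2-\beta}$ in case (b). □

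*Proof of Proposition 5.1.* Let $\nu$ be resolving, with $\nu(\mathcal W)=1$. Let $\mathbf X$ be the matrix whose columns are the coordinates of the $\psi_l$ in the basis $\{f_v\}$, ordered accordingly. Then $\|\mathbf X-\mathrm{Id}\|_F\le\varepsilon\sqrt m\le1/4$, so $\mathbf Y=\mathbf X^{-1}$ satisfies $\|\mathbf Y-\mathrm{Id}\|_F\le1/3$.

By orthogonality in $L^2(\nu)$, we have $\mathbf G_{\mathcal W}=\mathbf Y^T\mathbf D\mathbf Y$, with $\mathbf D$ diagonal and non-negative. The diagonal entries give $1\ge\mathbf D_{l,l}\mathbf Y_{l,l}^2$, whence $\|\mathbf D\|\le9/4$. Since $\mathbf G_{\mathcal W}-\mathrm{Id}$ is the off-diagonal part of $\mathbf G_{\mathcal W}-\mathbf D$,
$$\|\mathbf G_{\mathcal W}-\mathrm{Id}\|_F\le\|\mathbf Y^T\mathbf D\mathbf Y-\mathbf D\|_F\le\tfrac94\big(\tfrac23+\tfrac19\big)=\tfrac74.$$
We conclude by (2.2). □

*Proof of Proposition 5.2.* Set $\eta=\gamma\varepsilon$, so that $m\eta\le1$. Suppose that, along a sequence $\rho\to0$, there are resolving quadratures $\nu^\rho$ with at most $n$ nodes, with eigenfunctions $\psi_l^\rho$. It suffices to show that $n\ge cm^2$.

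Neither $\mu$ nor the $\varphi_l$ depend on $\rho$. We normalise $\nu^\rho$ to have mass 1, and extract a subsequence along which $\nu^\rho\to\nu$ and $\psi_l^\rho\to\psi_l$. Then $\nu$ has mass 1 and at most $n$ nodes, $\|\psi_l-\varphi_l\|\le\varepsilon$, and the $\psi_l$ are orthogonal in $L^2(\nu)$.

Let $\Pi_v$ be the $L^2(\mu)$-orthogonal projection onto $V_v$. We write $V_{<v}=\bigoplus_{u<v}V_u$, and define $V_{\le v}$, $V_{>v}$ and the associated projections likewise. Let $\Sigma_v$ act on $V_v$ by $\Sigma_v\varphi_l=\sigma_l\varphi_l$. For $l\in I_v$, set $\chi_l=\Pi_v\psi_l$. Since $\|\chi_l-\varphi_l\|\le\varepsilon_0$, these two or three functions form a basis of $V_v$ with bounded condition number.

*Step 1: the limit is triangular.* We show by downward induction on $v$ that
$$\psi_l\in V_{\le v}\quad\text{and}\quad\langle\Sigma_v^{-1}\chi_l,\chi_{l'}\rangle=0\quad\text{for all distinct }l,l'\in I_v. \tag{B.11}$$
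Fix $l\in I_v$, and set $y^\rho=\rho^vT_\mu^{-1}\psi_l^\rho$, so that $\Pi_uy^\rho=\rho^{v-u}\Sigma_u^{-1}\Pi_u\psi_l^\rho$. In particular, $\Pi_{\le v}y^\rho\to\Sigma_v^{-1}\chi_l$. Orthogonality in $\mathcal H$ gives $\langle y^\rho,\psi_j^\rho\rangle=0$ for all $j\ne l$. Hence the numbers $\langle\Pi_{>v}y^\rho,\Pi_{>v}\psi_j^\rho\rangle$, with $j\ne l$, are bounded as $\rho\to0$.

By the induction hypothesis, the functions $\Pi_{>v}\psi_j^\rho$, with $j\in\bigcup_{u>v}I_u$, converge to a basis of $V_{>v}$. Thus $\Pi_{>v}y^\rho$ is bounded, which implies $\Pi_{>v}\psi_l^\rho\to0$. This proves the first assertion for all $l\in I_v$. The second follows by passing to the limit in $\langle y^\rho,\psi_{l'}^\rho\rangle=0$.

*Step 2: the residual Gram operators are nearly scalar.* Let $\pi_v$ be the $L^2(\nu)$-orthogonal projection onto $V_{<v}$. Define $S_v:V_v\to V_v$ by
$$\langle S_vg,g'\rangle=\int(g-\pi_vg)(g'-\pi_vg')\,d\nu.$$
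The space $V_{<v}$ is stable under multiplication by $\mathbf 1_{\mathcal W}$. Hence $S_vf_v=s_vf_v$, where $s_v\ge0$ is the squared $L^2(\nu)$-distance from $f_v$ to $\mathrm{span}\{f_u\}_{u<v}$. By Gram–Schmidt orthogonalisation,
$$\det\mathbf G_{\mathcal W}=\prod_{v=1}^ms_v. \tag{B.12}$$

By (B.11), the $\psi_j$ with $j\in\bigcup_{u<v}I_u$ span $V_{<v}$. For $l\in I_v$, the function $\psi_l$ is therefore $L^2(\nu)$-orthogonal to $V_{<v}$, and so $\psi_l=\chi_l-\pi_v\chi_l$ in $L^2(\nu)$. It follows that $S_v\chi_l$ is orthogonal to the $\chi_{l'}$ with $l'\in I_v\setminus\{l\}$. By (B.11), it is thus a multiple of $\Sigma_v^{-1}\chi_l$. The operator $\sigma_l\Sigma_v^{-1}-\mathrm{Id}$ has norm $O(\gamma)$ and annihilates $\varphi_l$. Consequently, for some real $t_l$,
$$S_v\chi_l=t_l\sigma_l\Sigma_v^{-1}\chi_l=t_l\big(\chi_l+O(\eta)\big).$$
Taking the inner product with $f_v$, and using $\langle\chi_l,f_v\rangle\ge1/2$, we get $t_l=s_v(1+O(\eta))$. Hence
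$$S_v=s_v\big(\mathrm{Id}+O(\eta)\big). \tag{B.13}$$

*Step 3: the mass splits evenly along the tree.* In the basis $\{f_1,\mathbf 1_{\mathcal B}\}$, we have $S_1=\mathrm{diag}(\nu(\mathcal W),\nu(\mathcal B))$. By (B.13), $s_1=\nu(\mathcal W)>0$ and $\nu(\mathcal B)=\nu(\mathcal W)(1+O(\eta))>0$.

Now let $v\ge2$ be such that $\nu(\mathcal B_v)>0$. We first check that $s_v>0$. Otherwise $S_v=0$, and the $\psi_l$, $l\in I_v$, vanish $\nu$-almost everywhere. They are constant on each child of $\mathcal B_v$, so they vanish on a child $\mathcal B'$ of positive mass. The function $g=\mathbf 1_{\mathcal B'}/\|\mathbf 1_{\mathcal B'}\|$ then satisfies
$$\tfrac23=\|\Pi_vg\|^2=\sum_{l\in I_v}\langle\varphi_l-\psi_l,g\rangle^2\le3\varepsilon_0^2,$$
which is a contradiction.

Set $r_v=\nu(\mathcal B_v)/\mu(\mathcal B_v)$, and let $p_1,p_2,p_3$ be the fractions of $\nu(\mathcal B_v)$ carried by the children. The space $V_{<v}$ contains $\mathbf 1_{\mathcal B_v}$, and all its elements are constant on $\mathcal B_v$. For $g\in Z_v$ with values $g_1,g_2,g_3$ on the children, we thus have
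$$\langle S_vg,g\rangle=\nu(\mathcal B_v)\sum_{i<j}p_ip_j(g_i-g_j)^2\quad\text{and}\quad\|g\|^2=\frac{\mu(\mathcal B_v)}9\sum_{i<j}(g_i-g_j)^2.$$
The three forms $(g_i-g_j)^2$ are a basis of the quadratic forms on the zero-sum plane. Hence (B.13) gives $9r_vp_ip_j=s_v(1+O(\eta))$ for all $i<j$. Taking ratios, we obtain
$$3p_i=1+O(\eta)\quad\text{and}\quad s_v=r_v\big(1+O(\eta)\big). \tag{B.14}$$
In particular, all three children have positive mass. By induction, (B.14) holds for every $v\ge2$.

*Step 4: the determinant.* The ratios of $\nu$-mass to $\mu$-mass of the children of $\mathcal B_v$ are the numbers $3p_ir_v$. Since $\sum_i(3p_i-1)=0$, we have $\sum_i\log(3p_i)=O(\eta^2)$. The average of $\log r_v$ over the cells of depth $j$ is therefore $\log\nu(\mathcal B)+O(j\eta^2)$. As $j\le m$, equations (B.12) and (B.14) yield
$$\log\det\mathbf G_{\mathcal W}=m\log\nu(\mathcal W)+O(m\eta+m^2\eta^2).$$
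Thus $\Delta=O(1)$, and (2.3) gives $n\ge cm^2$. □

*Proof of Theorem 5.1.* Richter's theorem, applied on $\mathcal X_\mu$ to the products $\varphi_i\varphi_j$, gives $T_\nu=T_\mu$ with at most $k(k+1)/2$ nodes. Together with Theorem 3.1, this proves the upper bound.

For the lower bound, set $p=\min\{k,\max\{\varepsilon^{-2},(\gamma\varepsilon)^{-1}\}\}$. It suffices to show that $n^*(k,\gamma,\varepsilon)\ge ckp$. If $p\le200$, we use $k$ isolated points. If $200<p\le\varepsilon^{-2}$, we use Proposition 5.1 with $m=\lfloor p/16\rfloor$. Otherwise, $200<p\le1/(\gamma\varepsilon)$, and we use Proposition 5.2 with the largest $m=(3^q+1)/2$ such that $3m-1\le p$; this value satisfies $m>p/9$.

In the last two cases, we obtain a $\gamma$-separated model of rank at most $p$ that requires $cp^2$ nodes. We take the direct sum of $\lfloor k/p\rfloor\ge k/(2p)$ copies of it, and add isolated points to reach rank $k$. Multiplying the successive kernels by rapidly decreasing constants makes the sum $\gamma$-separated. Lemma 2.1 completes the proof. □

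*Proof of Lemma A.1.* We first apply Richter's theorem to the $g_i$, to $\|a\|^2$, and to the products of pairs of the first $J$ coordinates of $a$. Let $\nu_0$ be the resulting quadrature, and let $\mathbf P$ be the projection onto these coordinates. The measures $\mu$ and $\nu_0$ give the same matrix $\mathbf P\mathbf B\mathbf P$ and the same integral $\tau_J$ of $\|a-\mathbf Pa\|^2$. For both, $\|\mathbf B-\mathbf P\mathbf B\mathbf P\|\le2\sqrt{d\tau_J}$. Hence $\|\mathbf B_{\nu_0}-\mathbf B_\mu\|\le\eta/2$ for $J$ large enough.

We next describe a reduction step. Let $\nu=\sum_{i=1}^nw_i\delta_{x_i}$, with $n\ge8(M+1)$, be such that $\mathbf B=\mathbf B_\nu$ has trace $d$ and norm at most 2. Set $b_i=\sqrt{w_i}\,a(x_i)$. We work in the span of the $b_i$, on which $\mathbf B$ is positive definite. Let $U$ be the space of all $z\in\mathbb R^n$ such that $\sum_iz_iw_ig(x_i)=0$ for $g\in\{g_1,\dots,g_M,\|a\|^2\}$. Its codimension is at most $n/8$. Define
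$$\kappa=\sqrt{2d/n},\qquad\mathbf A(z)=\sum_iz_ib_ib_i^T,\qquad\mathbf R_\pm=\big(u\,\mathrm{Id}\mp\mathbf A(z)\big)^{-1},$$
and consider, for $z\in U\cap[-1,1]^n$ and $u>\|\mathbf A(z)\|$,
$$\Phi(u,z)=u+\frac1n\operatorname{tr}\big(\mathbf B(\mathbf R_++\mathbf R_-)\big)-\frac{64\kappa}n\|z\|^2.$$
This function tends to infinity as $u\to\infty$ and as $u-\|\mathbf A(z)\|\to0$, so it has a minimiser $(u,z)$. Since $\Phi(\kappa,0)=2\kappa$, we have $\|\mathbf A(z)\|\le66\kappa$. Stationarity in $u$ and the Cauchy–Schwarz inequality give
$$\sum_\pm\operatorname{tr}(\mathbf B\mathbf R_\pm^2)=n\quad\text{and}\quad\sum_ib_i^T(\mathbf R_++\mathbf R_-)b_i=\sum_\pm\operatorname{tr}(\mathbf B\mathbf R_\pm)\le n\kappa.$$

Suppose that more than $n/2$ indices satisfy $|z_i|<1$. Then more than $n/4$ of them also satisfy $b_i^T(\mathbf R_++\mathbf R_-)b_i\le4\kappa$; call this set $I$. The vectors of $U$ supported by $I$ form a space $U'$ of dimension larger than $n/8$. The quadratic form
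$$Q(y)=\sum_\pm\operatorname{tr}\big(\mathbf B\mathbf R_\pm\mathbf A(y)\mathbf R_\pm\mathbf A(y)\mathbf R_\pm\big)$$
is non-negative on $\mathbb R^n$, and second-order optimality gives $Q(y)\ge64\kappa\|y\|^2$ on $U'$. The trace of $Q$ on $\mathbb R^I$ therefore exceeds $8\kappa n$. However, this trace equals
$$\sum_{i\in I}\sum_\pm(b_i^T\mathbf R_\pm b_i)(b_i^T\mathbf R_\pm\mathbf B\mathbf R_\pm b_i)\le4\kappa\sum_\pm\operatorname{tr}(\mathbf B\mathbf R_\pm\mathbf B\mathbf R_\pm)\le8\kappa n,$$
which is a contradiction.

Thus at least $n/2$ coordinates of $z$ equal $\pm1$. Replacing $z$ by $-z$ if necessary, at least $n/4$ of them equal $-1$. The weights $w_i(1+z_i)$ define a quadrature with at most $3n/4$ nodes. It gives the same integrals as $\nu$ to the $g_i$ and to $\|a\|^2$, and its matrix differs from $\mathbf B$ by at most $66\sqrt{2d/n}$ in norm.

Starting from $\nu_0$, we repeat this step as long as $n\ge n_0=\max\{8(M+1),Cd/\eta^2\}$. For $C$ large enough, the accumulated change is at most
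$$\frac{66\sqrt{2d/n_0}}{1-\sqrt{3/4}}\le\frac\eta2.$$
In particular, $\|\mathbf B_\nu\|\le2$ holds throughout, and the final quadrature has the required properties. □

## REFERENCES

[1] Catherine Babecki, Stefan Steinerberger, and Rekha R. Thomas. Spectrahedral geometry of graph sparsifiers. arXiv:2306.06204, 2023.

[2] Francis Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18(21):1–38, 2017.

[3] Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[4] Rajarshi Bhattacharjee, Cameron Musco, and Dominic Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

[5] Rajendra Bhatia. *Matrix Analysis*. Springer, 1997. (General reference for the matrix inequalities used in Appendix B.)

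[6] Béla Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3):241–244, 1988.

[7] Michael B. Cohen, Jelani Nelson, and David P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *Proceedings of ICALP*, 2016.

[8] Chandler Davis and William M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[9] Bertrand Gauthier and Johan A.K. Suykens. Optimal quadrature-sparsification for integral operator approximation. *SIAM Journal on Scientific Computing*, 40(5):A3636–A3674, 2018.

[10] Arun Jambulapati, Victor Reis, and Kevin Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. In *Proceedings of SODA*, 2024.

[11] Lap Chi Lau, Robert Wang, and Hong Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

[12] Roy Mathias. Quadratic residual bounds for the Hermitian eigenvalue problem. *SIAM Journal on Matrix Analysis and Applications*, 19(2):541–550, 1998.

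[13] Yuji Nakatsukasa and Zheng Tang. Finding accurate eigenvalues and eigenvectors of positive semi-definite matrices given a subspace. arXiv:2605.05043, 2026.

[14] Sebastian Neumayer, Martin Schäfer, and Tino Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

[15] Lucas Pesenti and Adrian Vladu. Discrepancy minimization via regularization. In *Proceedings of SODA*, 2023.

[16] Victor Reis and Thomas Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *Proceedings of SODA*, 2020.

[17] Hans Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3:147–162, 1957.

[18] Lorenzo Rosasco, Mikhail Belkin, and Ernesto De Vito. On learning with integral operators. *Journal of Machine Learning Research*, 11:905–934, 2010.

[19] Nikhil Srivastava and Luca Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In *Proceedings of SODA*, 2018.

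[20] Stefan Steinerberger. Spectral limitations of quadrature rules and generalized spherical designs. arXiv:1708.08736, 2017.
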